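# Squares versus Discs: Space Bounds for k-median Cost Evaluation in Dynamic Geometric Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic geometric stream inserts and deletes points of the grid $\{0,\dots,\Delta-1\}^d$. Median cost evaluation asks for a small sketch that estimates, within a factor $1\pm\epsilon$, the k-median cost of centres named after the stream. We ask how the size of this sketch depends on the shape of the unit ball. The dimension $d\ge2$ and the norm are fixed, and factors polylogarithmic in $\Delta/\epsilon$ are suppressed.

For fixed $k\ge d+1$ we identify easiest and hardest norms. If the ball is a polytope, $\epsilon^{-d/(d+1)}$ bits suffice, and no norm allows fewer. The Euclidean norm needs $\epsilon^{-4/5}$ bits in the plane and $\epsilon^{-2(d-1)/(d+1)}$ bits for $d\ge3$, and no norm needs more. For polygons in the plane and every $k\ge3$, we also determine the dependence on $k$. It is $k+(k/\epsilon)^{2/3}$ for one query and $k\epsilon^{-2/3}$ for all queries together. The lower bounds assume that $\Delta$ is at least a suitable polynomial in $k/\epsilon$.

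# Chapter 1. Introduction

## 1.1 Overview: Median Cost in the Data Stream Model

A streaming algorithm cannot keep its input, so it must answer queries from a summary. We consider a set of points $P$ that changes by insertions and deletions. For a set $Q$ of at most $k$ centres, we want to estimate
$$C(Q,P)=\sum_{p\in P}\operatorname{dist}(p,Q),\qquad \operatorname{dist}(p,Q)=\min_{q\in Q}\|p-q\|.$$

Indyk [2] computes this cost from *exclusive counts*, the numbers of points outside unions of balls. Shrivastava [1] seeks a smaller sketch by taking the query regions to be squares and covering them with dyadic ranges. Squares fit dyadic ranges much better than discs do, which suggests a question.

*Is the median cost inherently cheaper to sketch when the balls are squares? Which norms are the cheapest, and which are the most expensive?*

## 1.2 Discrete Geometric Space

The points are distinct and, like the centres, lie in $G=\{0,\dots,\Delta-1\}^d$, where $\Delta$ is a power of two. Only points that are present can be deleted. Space is the number of bits kept between updates. We take $0<\epsilon\le1/2$.

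A **single-query** sketch returns $(1\pm\epsilon)C(Q,P)$ with probability at least $2/3$ for each fixed stream and $Q$. An **all-queries** sketch is correct for every $Q$ at once with probability at least $2/3$. Exhaustive search over an all-queries sketch finds a $(1+O(\epsilon))$-approximate set of grid centres. For fixed $k$ the two notions differ only by a factor $O(\log\Delta)$, by taking medians.

The constants in $O$, $\Omega$ and $\lesssim$ may depend on $d\ge2$ and on the norm. The notation $\tilde O$ also hides a power of $\log(\Delta/\epsilon)$, whose exponent may depend on both. We write $|\cdot|$ for Euclidean length. All lower bounds assume $\Delta\ge(k/\epsilon)^c$ for a suitable constant $c$.

## 1.3 Outline: Results and Method

For fixed $k\ge d+1$, we obtain the following optimal exponents of $1/\epsilon$.

| Unit ball | $d=2$ | $d=3$ | $d\ge3$ |
|---|---|---|---|
| Any polytope, such as that of $\ell_1$ or $\ell_\infty$ | $2/3$ | $3/4$ | $d/(d+1)$ |
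| Euclidean ball | $4/5$ | $1$ | $2(d-1)/(d+1)$ |

The space for every other norm lies between the two rows. Thus polytopes need space sublinear in $1/\epsilon$ in every fixed dimension, while the Euclidean exponent tends to 2.

The algorithm for polytopes rounds the points and the centres at every scale, and slides the centres from one rounding to the next. The derivative of the cost along this motion is a sum of range counts with finitely many facet directions. Dyadic ranges and Count-Min can answer such counts. For rational polytopes, update and query times are polylogarithmic when $k$ is fixed.

## 1.4 Earlier Work

For the Euclidean norm, Frahling and Sohler [5] maintain coresets under deletions. Braverman et al. [6] reduce the space to $\tilde O(k\epsilon^{-2})$, using a telescoping sum over grid levels that we also use. Guo et al. [7] improve the dependence on $d$, but not that on $\epsilon$. We know of no earlier $o(1/\epsilon)$ bound for $k,d\ge2$ under any norm.

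Huang et al. [8] give Euclidean 1-median coresets of size $\tilde O(\epsilon^{-1/2})$ on the line and $\tilde O(\sqrt d/\epsilon)$ in general. Their $\Omega(k/\epsilon)$ coreset lower bound for $k\ge2$ uses exponentially spread points, so it does not conflict with our results.

For additive hinge-loss queries without deletions, Andoni et al. [9] obtain the exponent $4/5$ in the plane, and Li, Lin and Woodruff [10] prove that $2d/(d+3)$ is optimal. Section 6.1 shares their idea of storing counts and centroids. Our Euclidean lower bound uses deletions and exceeds their exponent for $d\ge4$.

Bulánek et al. [11] analyse weighted sums of CountSketch estimates, and Lemma 2.2.1 is a simple variant for non-negative data. The contrast between fixed and arbitrary facet directions is classical in discrepancy theory, as is the Fourier method behind Lemma 6.2.2; see [12].

## 1.5 Outline of the Paper

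Chapter 2 describes the sketching tools, and Chapter 3 reviews the exclusive count approach. Chapter 4 gives the algorithm for polytopes. Chapter 5 proves a lower bound for every norm. Chapter 6 shows that the Euclidean norm is hardest, and Chapter 7 concludes.

# Chapter 2. Preliminaries

## 2.1 Point Query

Consider $\Delta^{O(1)}$ items $c$ with masses $n_c\ge0$. A Count-Min sketch [3] has several tables, each of which hashes the items into buckets and stores the mass of every bucket. Let $\hat n_c$ be the least mass of a bucket containing $c$. Below, "with high probability" means with probability $1-(\epsilon/\Delta)^a$ for any desired constant $a$.

**Lemma 2.1.1** (after [3]). *Suppose that, in one table, $c$ collides with some member of a set $H$ with probability at most $1/4$. Suppose also that the other items colliding with $c$ have expected mass at most $\tau$. With $O(\log(\Delta/\epsilon))$ independent such tables, $0\le\hat n_c-n_c\le4\tau$ with high probability.*

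*Proof.* By Markov's inequality, each table has excess at most $4\tau$ with probability at least $1/2$. □

Let $\operatorname{tail}_r$ be the mass outside the $r$ heaviest items. With $4r$ buckets and pairwise independent hashing, we obtain with high probability
$$0\le \hat n_c-n_c\le \operatorname{tail}_r/r\quad\text{for all }c. \tag{2.1}$$

## 2.2 Weighted Sums

Let each item also carry a vector $\mu_c$ with $|\mu_c|\lesssim n_c$. As in CountSketch [4], give each table its own 4-wise independent signs $\sigma(c)$, independent of the hashing. Each bucket also stores $\sum\sigma(c)\mu_c$.

To estimate $\mu_c$, choose the first bucket that attains $\hat n_c$, and let $\hat\mu_c$ be its signed sum multiplied by $\sigma(c)$.

**Lemma 2.2.1.** *Conditioned on the hash functions, any fixed vectors $a_c$ satisfy*
$$E\Big(\sum_c\langle a_c,\hat\mu_c-\mu_c\rangle\Big)^2\lesssim\sum_c|a_c|^2(\hat n_c-n_c)^2.$$

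*Proof.* The choice of buckets does not depend on the signs. The error is a sum of terms $\sigma(c)\sigma(c')\langle a_c,\mu_{c'}\rangle$, where $c'\ne c$ lies in the bucket chosen for $c$. The sign products indexed by a table and an unordered pair are orthonormal, and each occurs at most twice. Finally, $\sum_{c'}|\mu_{c'}|^2\lesssim(\sum_{c'}n_{c'})^2=(\hat n_c-n_c)^2$. □

## 2.3 Two Further Tools

An $\ell_0$-sampler [13] uses $\tilde O(1)$ bits under insertions and deletions. It returns a uniform element of the current non-empty subset of $G$, up to total variation error $(\epsilon/\Delta)^a$.

In the INDEX problem, Alice holds $n$ bits and sends one message, from which Bob must recover a bit of his choice. Success probability $2/3$ requires $\Omega(n)$ bits [16].

# Chapter 3. The Exclusive Count Approach

## 3.1 Overview

The algorithms of [1, 2] start from the identity
$$C(Q,P)=\int_0^\infty|P\setminus B(Q,r)|\,dr,$$
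where $B(Q,r)$ is the union of the balls of radius $r$ around $Q$. They estimate the integrand with relative error, on a grid in which each ball is $L=O(1/\epsilon)$ cells wide.

Theorem 4.3.1 of [1] states that, for $k$ squares of side $L$, dyadic ranges do this in $O(kL\epsilon^{-1}\log^2L)$ words at constant failure probability. That statement cannot hold.

## 3.2 A Limit on Exclusive Count

**Lemma 3.2.1.** *For $k\ge4$ and $\Delta\ge10kL$, deciding whether any point lies outside $k$ query squares of side $L$ takes $\Omega(kL^2)$ bits.*

*Proof.* Alice encodes a bit string as a subset of $k-3$ well-separated $L\times L$ blocks. Bob chooses a position. He covers the rest of its block by four squares, placed to the left of, to the right of, above and below that position. He covers each other block by one square. The exclusive count is his bit, so he solves INDEX. □

We therefore avoid estimating individual exclusive counts with relative error.

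# Chapter 4. Improved Space and Time Bounds for Polytopes

## 4.1 Overview

In this chapter $\|x\|=\max_{u\in U}\langle u,x\rangle$, where $U$ is the finite vertex set of the dual ball. Put
$$N=k\quad\text{if }d=2,\qquad N=k^{d+1}\quad\text{if }d\ge3.$$

## 4.2 Dyadic Boxes

Let $V$ consist of the coordinate vectors and the non-zero differences $u-u'$ with $u,u'\in U$. A **box** is a set
$$\{x\in G:\langle v,x\rangle\in I_v\text{ for all }v\in V\},$$
where the $I_v$ are intervals.

Replace $\langle v,x\rangle$ by its rank among its at most $\Delta^d$ possible values. If $U$ is rational, simply scale it to an integer. A box is **dyadic** if all its intervals are dyadic, and its **type** is the list of their lengths. There are $\tilde O(1)$ types, and the dyadic boxes of one type partition $G$. Every box is a disjoint union of $\tilde O(1)$ dyadic boxes.

Given centres $q_1,\dots,q_k\in\mathbb R^d$, call the pair $(j,u)$ **active** at $x$ if
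$$\langle u,x-q_j\rangle=\|x-q_j\|=\operatorname{dist}(x,Q).$$

**Lemma 4.2.1.** *For any centres, $G$ can be partitioned into $O(N)$ boxes, each labelled by a pair that is active at all its points.*

*Proof.* Perturb the centres generically. Since $G$ is finite, a small enough perturbation makes no inactive pair active, so it suffices to treat the perturbed centres. Each grid point now has exactly one active pair.

Fix $(j,u)$ and consider the $O(k)$ hyperplanes $\langle u,x-q_j\rangle=\langle u',x-q_l\rangle$ with $u'\ne u$. They contain no grid point and cut space into $O(k^d)$ cells. Each cell meets $G$ in a box, and whether $(j,u)$ is active is constant on the cell. This gives $O(k^{d+1})$ boxes in total.

For $d=2$ we use a known fact [14, 15]. If no two centres lie on a line parallel to a side of the unit polygon, the Voronoi cells are star-shaped about their centres and are bounded by $O(k)$ segments and rays in total. Cut each cell along the $O(1)$ rays from its centre in the directions of the polygon's vertices. Each resulting face has one active pair, and all edges have normals in $V$. The vertical decomposition of this subdivision has $O(k)$ trapezoids. Taken half-open, they give the required boxes. □

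## 4.3 The Cost as a Simultaneous Range Query

For a power of two $s$, write $[x]_s=s\lfloor x/s\rfloor$ coordinatewise. Then $[x]_s=[x]_{2s}+sb$ for some $b\in\{0,1\}^d$.

For $1\le s<\Delta$, let $P_{s,b}$ be the multiset of the points $[p]_{2s}$, taken over those $p\in P$ that give this value of $b$. For each $s$, $b$ and type, form the **count vector** $(n_D)$, where $n_D$ is the number of points of $P_{s,b}$ in the dyadic box $D$ of that type. There are $\tilde O(1)$ count vectors, and an update changes at most one entry of each.

**Lemma 4.3.1.** *For every $Q$ there are weights $a_D$, independent of $P$, such that $C(Q,P)$ is the sum of $\sum_Da_Dn_D$ over all count vectors. Within a vector of scale $s$,*
$$|a_D|\lesssim s,\qquad\sum_D|a_D|\le\tilde O(sN).$$

*Proof.* Let $f_s(x)=\operatorname{dist}([x]_s,[Q]_s)$. Then $f_1=\operatorname{dist}(\cdot,Q)$ and $f_\Delta=0$ on $G$, so
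$$C(Q,P)=\sum_{s<\Delta}\ \sum_{p\in P}\big(f_s(p)-f_{2s}(p)\big).$$

Fix $s$ and $b$. Define moving centres by
$$q_j(\lambda)=[q_j]_{2s}+\lambda w_j,\qquad w_j=[q_j]_s-sb-[q_j]_{2s}.$$
Note that $|w_j|\lesssim s$. If $p$ contributes the point $z$ to $P_{s,b}$, translation invariance gives
$$f_s(p)-f_{2s}(p)=\operatorname{dist}(z,Q(1))-\operatorname{dist}(z,Q(0)).$$

The function $\operatorname{dist}(z,Q(\lambda))$ is continuous and piecewise affine in $\lambda$. Outside a finite set of values of $\lambda$, its derivative is $-\langle u,w_j\rangle$ for every pair $(j,u)$ active at $z$.

Apply Lemma 4.2.1 to $Q(\lambda)$. The active pairs on $G$ change only finitely often, so the partition can be chosen piecewise constant in $\lambda$. Split its boxes into $\tilde O(N)$ dyadic boxes and discard the empty ones. Set $a_D(\lambda)=-\langle u,w_j\rangle$ if $D$ occurs with label $(j,u)$, and $a_D(\lambda)=0$ otherwise. The weights $a_D=\int_0^1a_D(\lambda)\,d\lambda$ have the stated properties. □

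## 4.4 Median Cost Evaluation

The data structure has a parameter $\rho\ge1$. It keeps a Count-Min sketch of each count vector, with $r=\Theta(k\rho^d)$ in (2.1).

- **Update(p):** update the $\tilde O(1)$ affected entries.
- **EVAL(Q):** return $\sum a_D\hat n_D$, summed over all count vectors.

**Theorem 4.4.1.** *Let the unit ball be a polytope.*

1. *There is an all-queries sketch of $\tilde O(k\epsilon^{-2/3})$ bits for $d=2$, and of $\tilde O(k^{d+1}\epsilon^{-d/(d+1)})$ bits for $d\ge3$. If the polytope is rational, updates take $\tilde O(1)$ time and queries take $\tilde O(k^{O(1)})$ time.*
2. *For $d=2$ there is a single-query sketch of $\tilde O(k+(k/\epsilon)^{2/3})$ bits.*

*Proof.* With high probability, (2.1) holds for all count vectors. This event does not involve $Q$.

Now take any $Q$, write $C=C(Q,P)$, and consider a vector of scale $s$. At most $C/(\rho s)$ points are farther than $\rho s$ from $Q$. The remaining points round to $O(k\rho^d)$ locations, so they occupy at most $r$ entries. Hence $\operatorname{tail}_r\le C/(\rho s)$, and
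$$0\le\hat n_D-n_D\lesssim\frac{C}{sk\rho^{d+1}}. \tag{4.1}$$

By Lemma 4.3.1, the total error is $\tilde O(NC/(k\rho^{d+1}))$. Choosing $\rho^{d+1}=\tilde\Theta(N/(k\epsilon))$ gives the space bounds in part 1.

For part 2, use Lemma 2.2.1 with $\mu_D=n_D$, and return $\sum a_D\hat\mu_D$. Since $\sum a_D^2\le\tilde O(s^2k)$, (4.1) bounds the root mean square error by $\tilde O(C/(\sqrt k\rho^3))$. Choose $\rho^3=\tilde\Theta(1+1/(\sqrt k\epsilon))$ and apply Chebyshev's inequality.

It remains to bound the query time in part 1. Activity is determined by $O(k^2)$ comparisons of the form
$$\langle u-u',z\rangle\ \lessgtr\ \langle u,q_j(\lambda)\rangle-\langle u',q_l(\lambda)\rangle.$$
For rational $U$ and $z\in2s\mathbb Z^d$, the left side lies in $(s/M)\mathbb Z$ for a constant $M$. The right side is affine in $\lambda$ and moves by $O(s)$. Thus $[0,1]$ splits into $O(k^2)$ intervals, on each of which one partition is valid for all of $P_{s,b}$.

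Each partition can be computed in polynomial time using symbolic perturbation. Empty boxes need not be detected, because part 1 uses only the bound on $\sum|a_D|$. □

# Chapter 5. A Lower Bound for Every Norm

## 5.1 Overview

In both of our lower bounds, Alice runs the algorithm and passes its $S$-bit state to Bob. We write $M$ for this state together with all the algorithm's coins. Then $M$ carries at most $S$ bits of information about Alice's input. Taking the median of constantly many copies reduces the failure probability to any desired constant.

We describe instances with real coordinates, and allow several points at one site. To put an instance on the grid, translate it, multiply it by a large polynomial in $k/\epsilon$, and round the centres. Replace each site by a fixed list of distinct nearby grid points. In the original units, each cost changes by an arbitrarily small inverse polynomial, which we absorb in the error.

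## 5.2 Point Query from Median Costs

**Lemma 5.2.1.** *For every norm there is a constant $L$ with the following property. For each $t\ge1$ and each site $z\in L\{1,\dots,t\}^d$, there are sets $Q_I$, indexed by $I\subseteq\{0,\dots,d\}$, each of $d+1$ centres within distance $O(t)$ of $z$, such that at every site $x$,*
$$\sum_I(-1)^{|I|}\operatorname{dist}(x,Q_I)=\pm\mathbf 1[x=z].$$
*The sign can be prescribed.*

*Proof.* A norm is differentiable almost everywhere. Its gradients form a symmetric set, and the norm is the supremum of the corresponding linear functions. The gradients therefore lie in no affine hyperplane.

Choose vectors $y_0,\dots,y_d$ of norm one whose gradients $u_0,\dots,u_d$ are affinely independent. There is then a constant $c>0$ with $\max_{i,j}\langle u_i-u_j,v\rangle\ge c|v|$ for all $v$. Put $L=4/c$ and, for a large constant $D$, set
$$a_i=z-Dty_i,\qquad a_i'=z-(Dt+1)y_i.$$
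Let $Q_I$ contain $a_i'$ for $i\in I$ and $a_i$ for $i\notin I$.

At $z$, the distance to $Q_I$ is $Dt$, except that it is $Dt+1$ when $I$ is the full set. So the alternating sum is $(-1)^{d+1}$.

For any other site $x$, differentiability at $y_i$ gives, when $D$ is large enough,
$$\big|\,\|x-a_i\|-Dt-\langle u_i,x-z\rangle\big|\le \tfrac c4|x-z|.$$
Some $i,j$ therefore satisfy $\|x-a_i\|-\|x-a_j\|\ge cL/2=2$. Priming a centre changes its distance by at most 1, so $\operatorname{dist}(x,Q_I)$ does not depend on whether $i\in I$. The alternating sum vanishes.

Interchanging $a_0$ and $a_0'$ reverses the sign. □

## 5.3 Space Bound

**Theorem 5.3.1.** *For every norm and every $k\ge d+1$, even without deletions:*

1. *an all-queries sketch needs $\Omega(k\epsilon^{-d/(d+1)})$ bits;*
2. *a single-query sketch needs $\Omega\big(k+k^{(d+2)/(2d+2)}\epsilon^{-d/(d+1)}\big)$ bits.*

*Proof.* Let $P$ be a subset of $k+1$ fixed points, and let $Q$ omit one of these points. The cost is non-zero exactly when the omitted point belongs to $P$. Thus $S=\Omega(k)$ by INDEX. This also covers the cases in which the choices of $t$ below would be less than 1.

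Take $K=\lfloor k/(d+1)\rfloor$ copies of the sites of Lemma 5.2.1, far enough apart that each is served by its own centres. Alice inserts the sites indicated by $X\in\{0,1\}^{Kt^d}$. Bob chooses a site $z_j$ and a sign $\sigma_j$ in each copy. From $2^{d+1}$ queries he obtains $\sum_j\sigma_jX_{z_j}$ with error $O(\epsilon Kt^{d+1})$.

For part 1, choose $t=\Theta(\epsilon^{-1/(d+1)})$ so that the error is at most $K/10$. Let $X$ be uniform in a code of size $2^{\Omega(Kt^d)}$ and relative distance $1/4$. Any two codewords differ at some common position in at least $K/4$ copies. With suitable signs, their sums differ by at least $K/4$. Bob can therefore identify $X$, and Fano's inequality gives $S=\Omega(Kt^d)$.

For part 2, choose $t=\Theta((K\epsilon^2)^{-1/(2d+2)})$ with a small leading constant. Let $X$, the $z_j$ and the $\sigma_j$ be uniform and independent. Put $\xi=2X-1$ and
$$Y=K^{-1/2}\sum_j\sigma_j\xi_{z_j}.$$
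Bob estimates $Y$ within a small constant $\gamma$, with probability at least $1-\gamma$. Let $g$ be the sign of his estimate. Since $EY^2=1$ and $E|Y|\ge1/2$,
$$E[gY]\ge\tfrac12-2\gamma-2\sqrt\gamma\ge\tfrac14.$$

On the other hand, let $v=E[\xi\mid M]$. Pinsker's inequality and subadditivity of entropy give $E|v|^2\lesssim S$. Averaging over Bob's choices,
$$E[gY]\le\Big(E\Big(K^{-1/2}\sum_j\sigma_jv_{z_j}\Big)^2\Big)^{1/2}=\Big(\frac{E|v|^2}{Kt^d}\Big)^{1/2}.$$
Again $S=\Omega(Kt^d)$. □

For $d=2$ and $k\ge3$, both parts match Theorem 4.4.1 up to polylogarithmic factors.

# Chapter 6. The Euclidean Norm Is Hardest

In this chapter $k$ is fixed, and constants may depend on it. Put
$$\alpha_d=\max\Big\{\frac{2d}{d+3},\frac{2(d-1)}{d+1}\Big\}.$$
The first term is the larger for $d=2$, the two agree for $d=3$, and the second is the larger for $d\ge4$.

## 6.1 Median Cost Evaluation for Every Norm

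Let $f=\operatorname{dist}(\cdot,Q)$ and $C=C(Q,P)$. We use the dyadic cells of the grid, regarding each grid point as the centre of a unit cube. A cell $c$ of side $s$ has centre $z_c$, count $n_c$ and moment vector
$$\mu_c=\Big(n_c,\ \sum_{p\in P\cap c}(p-z_c)/s\Big).$$

**Lemma 6.1.1.** *There are affine functions $\ell_c$ with $\ell_c(z_c)=f(z_c)$ whose errors $e_c=\max_c|f-\ell_c|$ satisfy $e_c\lesssim s$. Moreover, the cells of side $s$ inside any cell of side $ts$ satisfy $\sum e_c^2\lesssim s^2t^{d-1}$.*

*Proof.* Write
$$f(x)=\sum_q\|x-q\|-\max_q\sum_{q'\ne q}\|x-q'\|.$$
Both terms are convex and $O(1)$-Lipschitz, so it suffices to treat one such function $\phi$.

Subtract a supporting affine function at $z_c$. The remainder is convex and non-negative. The cell lies in the convex hull of the points $z_c\pm ds\,\mathbf e_i$, so on the cell the remainder is at most
$$\sum_i\big(\phi(z_c+ds\,\mathbf e_i)+\phi(z_c-ds\,\mathbf e_i)-2\phi(z_c)\big).$$
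Each term is $O(s)$. The sum of the $i$-th term along a row of cells parallel to $\mathbf e_i$ telescopes, and is also $O(s)$. Hence $\sum e_c\lesssim st^{d-1}$, and the claim follows. □

Let $\rho$ be a power of two and put $m=\rho^d$. Let $T\ge\rho$ be a power of two within a factor 2 of $\rho^{3/2}$ if $d=2$, and of $\rho^{d/(d-1)}$ if $d\ge3$. For a large constant $A$, we maintain the following, with pairwise independent hashing.

- The moment vector of the root cell $G$.
- For each pair of sides $s\le R\le\rho\Delta$, $O(\log(\Delta/\epsilon))$ signed tables for the cells of side $s$. Cell $c$ goes to bucket $(g(B),h(c))\in[A]\times[Am]$, where $B$ is the dyadic cube of side $R$ containing $c$.
- For each side $R$, $O(\log(\Delta/\epsilon))$ hashings of the cells of side $R$ into $A$ buckets. Each bucket has a counter and $m$ independent $\ell_0$-samplers.

This takes $\tilde O(m)$ bits.

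**Theorem 6.1.2.** *For every norm and fixed $k$, there is a single-query sketch of $\tilde O(\epsilon^{-\alpha_d})$ bits.*

*Proof.* Call a cell $B$ of side $R$ **near** if $\|q-z_B\|_\infty\le R$ for some $q\in Q$. There are $O(1)$ near cells of each side, and their parents are near. The other cells of side $R$ hold $O(C/R)$ points in total.

A **region** is a cell that is not near but whose parent is near. Regions are disjoint, and there are $O(1)$ of each side. Select all near cells and, inside each region of side $R$, all cells of side at least $R/T$. Let $c(p)$ be the smallest selected cell containing $p$. Telescoping gives
$$C=\sum_p\ell_G(p)+\sum_{c\ne G\text{ selected}}\langle a_c,\mu_c\rangle+\sum_p(f-\ell_{c(p)})(p). \tag{6.1}$$
Here $a_c$ represents $\ell_c-\ell_{\operatorname{parent}(c)}$, so $|a_c|\lesssim e_c+e_{\operatorname{parent}(c)}$. The first term of (6.1) is known exactly.

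*The second term.* Let $c$ be a selected cell of side $s$. Put $R'=\rho s$ if $c$ is near, and $R'=\max(R,\rho s)$ if $c$ lies in a region of side $R$. Let $B'$ be the cube of side $R'$ containing $c$.

In a table for $(s,R')$, the hash $g$ separates $B'$ from all other near cells of side $R'$, except with probability $O(1/A)$. If $B'$ is itself near, then $R'=\rho s$, so it contains only $m$ cells of side $s$. The hash $h$ separates $c$ from these, except with probability $1/A$. All remaining cells have total mass $O(C/R')$. By Lemma 2.1.1, with high probability,
$$\hat n_c-n_c\lesssim C/(R'm).$$

Now apply Lemma 2.2.1. A near cell contributes $O(C^2/(\rho m)^2)$ to the mean square error. By Lemma 6.1.1, the cells of side $R/t$ in one region, where $t\le T$, contribute at most a constant times
$$\frac{C^2t^{d-1}}{m^2\max(t,\rho)^2}\le\frac{C^2\max(\rho^{d-3},T^{d-3})}{m^2}\lesssim\frac{C^2}{mT^2}.$$
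The contribution of a near cell obeys the same bound.

*The third term.* The summand vanishes when $c(p)$ is a unit cell. Otherwise $p$ lies in a region $B$, of side $R$, and the summand is $O(R/T)$.

Choose the least loaded sampling bucket containing $B$. By Lemma 2.1.1, its count $\nu$ is $O(C/R)$ with high probability. Average $\nu\,\mathbf 1[p\in B](f-\ell_{c(p)})(p)$ over its $m$ samples. For ideal samplers this is an unbiased estimate of the contribution of $B$, with variance $O(C^2/(mT^2))$. The samplers' total variation error is negligible.

There are $\tilde O(1)$ contributions, so the root mean square error is $\tilde O(C/(T\sqrt m))$. Finally, $mT^2=\Theta(m^{2/\alpha_d})$. Take $m=\tilde\Theta(\epsilon^{-\alpha_d})$ and apply Chebyshev's inequality. □

## 6.2 Slab Queries

We now take the Euclidean norm, with sites $x=(x_1,x')\in\{1,\dots,t\}^d$ and $t\ge24$. Choose $\omega\in[0,1/(4d)]^{d-1}$ and $y\in[t/4,t/2]$ uniformly, and put
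$$h(x)=x_1-\langle\omega,x'\rangle-y,\qquad n=t^{d-1}.$$
The **slab** $\Sigma$ consists of the sites with $|h(x)|\le5$. It has $O(n)$ sites, and each site belongs to it with probability $O(1/t)$.

**Lemma 6.2.1.** *There are four pairs of centres, within distance $O(t)$ of the sites, whose distance functions have a signed sum $\psi$ with the following properties on the sites: $0\le\psi\le2$, $\psi=0$ where $|h|\ge2$, and $\sum_x\psi(x)\ge n/2$.*

*Proof.* Let $o$ be a point of the hyperplane $h=0$ inside $[1,t]^d$, and let $\nu$ be its unit normal. For $i=0,1$, let $A_i$ and $B_i$ be the distances from $x$ to $o+(4dt+2i)\nu$ and $o-(4dt+2i)\nu$. Put
$$\psi=\sum_{i,j\in\{0,1\}}(-1)^{i+j}\min(A_i,B_j).$$

Write $x=o+r\nu+x_\perp$ and $\varphi(u)=\sqrt{u^2+|x_\perp|^2}$. Then $A_i=\varphi(4dt+2i-r)$ and $B_i=\varphi(4dt+2i+r)$, and $1/2\le\varphi'\le1$ on the relevant range. The signed sum is the length of $[A_0,A_1]\cap[B_0,B_1]$. Hence
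$$(1-|r|)_+\le\psi(x)\le2(1-|r|)_+.$$
We have $|r|\le|h(x)|\le2|r|$, and each of the $n$ columns contains a site with $|h|\le1/2$. The claims follow. □

Fix a smooth real function $\eta$, supported in $[-5,5]$ and equal to 1 on $[-2,2]$, with $\int u^j\eta(u)\,du=0$ for $0\le j<d$. The moment conditions can be met by adding bumps supported in $[3,5]$. Put $b_x=\eta(h(x))$.

**Lemma 6.2.2.** *Every fixed real vector $v$ on the sites satisfies $E\langle b,v\rangle^2\lesssim|v|^2/t$.*

*Proof.* Let $\hat v(\xi)=\sum_xv_xe^{-2\pi i\langle\xi,x\rangle}$. As a function of $y\in\mathbb R$, the quantity $\langle b,v\rangle$ has a Fourier transform of modulus $|\hat\eta(u)|\,|\hat v(u,-u\omega)|$.

For fixed $u\ne0$, the density of $-u\omega$ modulo $\mathbb Z^{d-1}$ is $O((1+1/|u|)^{d-1})$. Plancherel's theorem therefore gives
$$E\langle b,v\rangle^2\lesssim\frac1t\int_{\mathbb R}|\hat\eta(u)|^2(1+1/|u|)^{d-1}\Phi(u)\,du,$$
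where $\Phi(u)=\int_{[0,1]^{d-1}}|\hat v(u,\xi')|^2d\xi'$.

The function $\Phi$ has period 1 and integral $|v|^2$ over a period. The weight multiplying it is $O((1+|u|)^{-2})$, because $\hat\eta$ decays rapidly and is $O(|u|^d)$ at zero. □

## 6.3 Space Bound

**Theorem 6.3.1.** *For the Euclidean norm and $k\ge2$, a single-query sketch needs $\Omega(\epsilon^{-\alpha_d})$ bits.*

*Proof.* Let $p$ be either $1$ or $1/t$. For a small constant $c$, let $t$ be the largest integer with
$$\epsilon pt^{d+1}\le c\sqrt n.$$
We may assume that $\epsilon$ is small enough that $t\ge24$. We show that $S=\Omega(pt^d)$. For $p=1$ this is $\Omega(\epsilon^{-2d/(d+3)})$, and for $p=1/t$ it is $\Omega(\epsilon^{-2(d-1)/(d+1)})$.

**The stream.** Let $J$ be a large constant multiple of $t^d$. Draw $X_x$ uniformly from $\{0,\dots,J-1\}$, independently for each site. Alice inserts the first $X_x$ points of the list at site $x$.

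Independently, draw $h$ and Poisson variables $Z_x$ of mean $\lambda\le p$, where $\lambda$ is chosen below. Let $W_x$ be independent fair bits on $\Sigma$, and zero elsewhere. Put
$$X'=X-Z,\qquad Y=X'-W\pmod J.$$

Bob receives $M$, $h$ and $Y$, and deletes the first $Y_x$ points at each site. Except with probability $O(t^d/J)$, no coordinate wraps around. The stream is then legal, and $Z_x+W_x$ points remain at site $x$. We count a wrap-around as a failure.

**Step 1: Bob's answer is correlated with $W$.** The expected number of remaining points is $O(pt^d)$. So, with probability close to 1, each of the four queries of Lemma 6.2.1 has cost $O(pt^{d+1})$.

Put $\xi_x=2W_x-1$ on $\Sigma$, and define
$$F=\frac{\langle\psi,Z+W\rangle-E[\langle\psi,Z+W\rangle\mid h]}{\sqrt n},\qquad B=\frac1{\sqrt n}\sum_{x\in\Sigma}b_x\xi_x.$$
Independence gives $EF^4=O(1)$ and $EB^2=O(1)$. Since $b=1$ on the support of $\psi$, we have $E[FB]=E\sum_x\psi(x)/(2n)\ge1/4$.

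By the choice of constants, Bob can estimate $F$ with arbitrarily small constant error and failure probability. Let $g$ be his estimate clipped to $[-\Lambda,\Lambda]$. Choose the constant $\Lambda$ large, and then the error and failure probability small. The fourth moment bound makes $E(g-F)^2$ as small as we wish, so
$$E[gB]\ge1/8. \tag{6.2}$$

**Step 2: the Poisson noise smooths Alice's input.** This step is a discrete form of de Bruijn's entropy identity. Let $\pi$ be the law of $X'$ given $M$. For $\lambda>0$ it is positive everywhere, and
$$\frac{d}{d\lambda}\pi(u)=\sum_x\big(\pi(u+\mathbf e_x)-\pi(u)\big).$$
Its entropy, in nats, therefore satisfies
$$\frac{d}{d\lambda}H(\pi)=\sum_{x,u}\pi(u+\mathbf e_x)\ln\frac{\pi(u+\mathbf e_x)}{\pi(u)}\ge\sum_{x,u}\big(\sqrt{\pi(u+\mathbf e_x)}-\sqrt{\pi(u)}\big)^2.$$

The average of $H(\pi)$ over $M$ starts within $S\ln2$ of the maximum possible entropy. Hence, for some fixed $\lambda\in(0,p]$, the right side has expectation $O(S/p)$. We use this $\lambda$.

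Define $\beta_x^\pm(u)=\big(1-\pi(u\pm\mathbf e_x)/\pi(u)\big)_+$. Since $1-r\le2(1-\sqrt r)$ for $0\le r\le1$,
$$E\big[|\beta^+(X')|^2+|\beta^-(X')|^2\big]\lesssim S/p. \tag{6.3}$$

**Step 3: smoothness limits the correlation.** Fix $M$ and $h$, so that $g$ is a function of $Y$. For $x\in\Sigma$, put
$$\bar g(u)=E_W\,g(u-W),\qquad\delta_x(u)=E_W[g(u-W)\xi_x].$$
We have $|\bar g|\le\Lambda$, and Bessel's inequality gives $\sum_x\delta_x(u)^2\le\Lambda^2$. Conditioning on $W_x$ shows that
$$\delta_x(u)+\delta_x(u+\mathbf e_x)=\bar g(u)-\bar g(u+\mathbf e_x).$$

Multiply this identity by
$$\min\{\pi(u),\pi(u+\mathbf e_x)\}=\pi(u)\big(1-\beta_x^+(u)\big)=\pi(u+\mathbf e_x)\big(1-\beta_x^-(u+\mathbf e_x)\big)$$
and sum over $u$. Rearranging gives
$$2E_\pi\delta_x=E_\pi[(\beta_x^++\beta_x^-)\delta_x]+E_\pi[(\beta_x^--\beta_x^+)\bar g].$$

Now multiply by $b_x$, sum over $x\in\Sigma$, and average over $M$ and $h$. By Cauchy–Schwarz,
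$$2\sqrt n\,E[gB]\le\Lambda\,E\Big(\sum_xb_x^2(\beta_x^++\beta_x^-)^2\Big)^{1/2}+\Lambda\,E\big|\langle b,\beta^--\beta^+\rangle\big|.$$

The vector $b$ is independent of $(M,X')$, and hence of $\beta^\pm(X')$. Apply $Eb_x^2\lesssim1/t$ to the first term and Lemma 6.2.2 to the second. By (6.3), both terms are $O(\sqrt{S/(pt)})$. Together with (6.2), this yields $S\gtrsim ptn=pt^d$. □

# Chapter 7. Conclusion and Future Work

The shape of the unit ball changes the space for median cost evaluation by a power of $1/\epsilon$. For fixed $d\ge2$ and $k\ge d+1$, and up to polylogarithmic factors, every norm needs between $\epsilon^{-d/(d+1)}$ and $\epsilon^{-\alpha_d}$ bits. All polytopes attain the first bound, and the Euclidean ball attains the second. For polygons in the plane, the bounds are also tight in $k$ for $k\ge3$.

The polylogarithmic factors for polytopes grow with the number of facets, and we have not implemented the algorithms. For $d\ge3$, we do not know the optimal dependence on $k$ for polytopes. It also remains open whether some norm has an exponent strictly between the two extremes.

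# References

[1] J. M. Shrivastava. "Streaming Algorithm for k-median Dynamic Geometric Problem". M.Tech. thesis, IIT Hyderabad (2012).

[2] P. Indyk. "Algorithms for Dynamic Geometric Problems over Data Streams". *STOC* (2004).

[3] G. Cormode and S. Muthukrishnan. "An Improved Data Stream Summary: The Count-Min Sketch and its Applications". *J. Algorithms* 55 (2005).

[4] M. Charikar, K. Chen and M. Farach-Colton. "Finding Frequent Items in Data Streams". *ICALP* (2002).

[5] G. Frahling and C. Sohler. "Coresets in Dynamic Geometric Data Streams". *STOC* (2005).

[6] V. Braverman, G. Frahling, H. Lang, C. Sohler and L. F. Yang. "Clustering High Dimensional Dynamic Data Streams". *ICML* (2017).

[7] C. Guo, S. H.-C. Jiang, R. Krauthgamer, D. P. Woodruff, S. Xie and S. Zhou. "Adversarially Robust Streaming Algorithms for (k,z)-Clustering". arXiv:2611.07678 (2026).

[8] L. Huang, R. Huang, Z. Huang and X. Wu. "On Coresets for Clustering in Small Dimensional Euclidean Spaces". arXiv:2302.13737 (2023).

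[9] A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. P. Woodruff. "Streaming Complexity of SVMs". *APPROX/RANDOM* (2020).

[10] Y. Li, H. Lin and D. P. Woodruff. "The $\ell_p$-Subspace Sketch Problem in Small Dimensions with Applications to Support Vector Machines". *SODA* (2023).

[11] J. Bulánek, R. Kumar, R. Meka, J. Nelson and T. Sarlós. "A Matrix Factorization Approach in Turnstile Streaming". arXiv:2607.28819 (2026).

[12] J. Matoušek. *Geometric Discrepancy: An Illustrated Guide*. Springer (1999).

[13] H. Jowhari, M. Sağlam and G. Tardos. "Tight Bounds for $L_p$ Samplers, Finding Duplicates in Streams, and Related Problems". *PODS* (2011).

[14] L. P. Chew and R. L. Drysdale. "Voronoi Diagrams Based on Convex Distance Functions". *SoCG* (1985).

[15] P. K. Agarwal, H. Kaplan, N. Rubin and M. Sharir. "Kinetic Voronoi Diagrams and Delaunay Triangulations under Polygonal Distance Functions". *Discrete Comput. Geom.* 54 (2015).

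[16] I. Kremer, N. Nisan and D. Ron. "On Randomized One-Round Communication Complexity". *Computational Complexity* 8 (1999).
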